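# On the Universality of Unsolvable Sets in the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an n×n real matrix M, let U(M) be the set of q for which the problem w = Mz + q, w ≥ 0, z ≥ 0, wᵀz = 0 has no solution. Danao proved that U(M) is empty or an open halfspace when M is in his class $L^*$. We study the larger class $L^\#$ of semimonotone matrices having a strictly semimonotone principal submatrix of order n−1, and the class of nondegenerate matrices. We prove that (a) for every finite union X of convex polyhedra in $R^d$, some $L^\#$-matrix has U(M) homeomorphic to $(R^d\setminus X)\times R^{n-d}$, (b) every semialgebraic set is the set of parameters at which some affine family of $L^\#$-matrices is in Q, (c) in each of the two classes, U(M) can have the homotopy type of any finite simplicial complex, and (d) recognizing rational Q-matrices, or $Q_0$-matrices, is $\Pi_2^p$-complete, even within either class.

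**Keywords.** Linear complementarity problem, Q-matrices, $Q_0$-matrices, semimonotone matrices, universality.

## 1. Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP(q,M) asks for vectors w and z with

$$w-Mz=q,\qquad w\ge 0,\ z\ge 0,\qquad w^Tz=0. \tag{1}$$

The vectors q for which (1) is solvable form a closed cone K(M), whose complement we denote by U(M). The matrix M is a Q-matrix if U(M) is empty, and a $Q_0$-matrix if K(M) is convex. Two long-standing problems are to describe the possible shapes of K(M) and to find a usable criterion for membership in Q or $Q_0$.

Answers are known in special classes. Strictly semimonotone matrices are in Q (Eaves [6]). Danao [5] introduced a class $L^*$ between the strictly semimonotone and the semimonotone matrices, and showed that on this class K(M) is $R^n$ or a closed halfspace. Aganagić and Cottle [1] characterized the $Q_0$-matrices with nonnegative principal minors. By the recent proof of Stone's conjecture [21], these include all fully semimonotone $Q_0$-matrices. Matrices of order less than four were treated by Fredricksen, Watson and Murty [8].

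For general matrices there are finite tests for the Q-property (Naiman and Stone [15]; De Loera and Morris [12]). There are also examples of irregular behavior. Kelly and Watson [11] found a nondegenerate Q-matrix on the boundary of Q (see also Morris [14]). Jeter and Pye [10] found a semimonotone Q-matrix whose homogeneous problem has a nonzero solution. Recognition of P-matrices and of several related classes is co-NP-complete (Coxson [4]; Tseng [19]). We know of no published result that determines the possible topology of U(M), or the exact complexity of recognizing Q or $Q_0$.

This paper determines both. In an $L^*$-matrix, *every* principal submatrix of order n−1 is strictly semimonotone. We show that if a semimonotone matrix is only required to have *one* such submatrix, then Danao's halfspace can be replaced, up to homeomorphism and a Euclidean factor, by the complement of any finite union of polyhedra (Theorem 3.2). The Q-matrices of this class reproduce every semialgebraic set (Theorem 3.3). These are universality theorems in the spirit of Mnëv [13], although his method is not used.

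A second construction shows that arbitrary homotopy types occur even when no principal minor vanishes (Theorems 4.1 and 5.1). Each construction proves that recognizing Q and $Q_0$ is $\Pi_2^p$-complete (Theorem 5.2).

It is easy to encode a complicated set as a *section* of K(M), because the constants of the encoding can then be fixed. To control all of K(M), one must allow every constant to be changed arbitrarily, since each is a component of q. Both of our constructions evaluate the same subsystem in two different states and make solvability depend on a comparison of the two values. Changing the constants affects both values, and cannot produce a false outcome.

## 2. Further Definitions and Notations

For real t put $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. For vectors these are taken componentwise. The indicator vector of a set J is $1_J$, and **1** is the vector of ones. Pos[A] is the cone generated by the columns of A. A matrix is *nondegenerate* if all its principal minors are nonzero. We write ≅ for homeomorphism.

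We use the following classes (see [3], [5]):

- $L_1$ = {M | for each 0 ≠ z ≥ 0, some i has $z_i>0$ and $(Mz)_i\ge0$}, the semimonotone matrices;
- $L_*$ = {M | for each 0 ≠ z ≥ 0, some i has $z_i>0$ and $(Mz)_i>0$}, the strictly semimonotone matrices;
- $L^*$ = {M | LCP(q,M) has exactly one solution whenever 0 ≠ q ≥ 0}.

The convex hull of K(M) is Pos[I,−M]. Hence, if Pos[I,−M] = $R^n$, then $M\in Q_0$ iff $M\in Q$.

**Definition 2.1.** A component y of z is a *gate* if its row reads $w_y=y-b-\lambda$, where λ is a linear form in the earlier components of z and $b=-q_y$. The conditions $y\ge0$, $w_y\ge0$, $yw_y=0$ then say exactly that $y=(b+\lambda)^+$. We call b the *offset* of the gate.

This representation of piecewise linear functions is standard (cf. Eaves and Lemke [7]).

**Definition 2.2.** A *network with m steps* is a function $\beta:R^r\to R$ computed as follows. For i = 1,…,m, the number $h_i$ is the positive part of a linear form in $y,h_1,\dots,h_{i-1}$. Then β(y) is a linear form in y and h.

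A network is positively homogeneous and Lipschitz. Inserting offsets into its steps gives a piecewise affine function whose difference from β is bounded.

**Lemma 2.1.** Let $V\subseteq R^k\times R$ be open, and let W be its projection to $R^k$. If each fiber $\{t\mid (x,t)\in V\}$, x ∈ W, is an interval, then $V\cong W\times R$.

*Proof:* Since V is open, it has constant sections locally over W. Since the fibers are convex, a partition of unity gives a continuous section $t_0(x)$. Let Δ(x,t) be the minimum of 1 and the distance from (x,t) to the complement of V. The map

$$(x,t)\mapsto\Big(x,\ \int_{t_0(x)}^t \frac{d\tau}{\Delta(x,\tau)}\Big)$$

is continuous and strictly increasing on fibers. The integral diverges at both ends of each fiber, whether they are finite or infinite. So the map is a continuous bijection onto W×R, and it is a homeomorphism by invariance of domain. □

When we pass from V to W by this lemma, we say that t is *eliminated*. The set W is again open, so the step can be repeated.

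## 3. The $L^\#$-Matrices

**Definition 3.1.** For n ≥ 2, $M\in L^\#$ iff $M\in L_1$ and some principal submatrix of order n−1 is in $L_*$.

**Remark 3.1.** We have $L_*\subseteq L^*\subseteq L^\#\subseteq L_1$. Indeed, a principal submatrix of order n−1 that is not in $L_*$ has a nonzero solution for some nonnegative right-hand side. As in Danao [5, Theorem 3.1], appending a large positive component to that right-hand side shows that $M\notin L^*$.

**Theorem 3.1.** Let $\ell_1,\dots,\ell_r$ (r ≥ 1) be linear forms on $R^d$. Let β be a network on $R^r$ with m steps such that $\beta(1_{\{j\}})>0$ for every j. Put

$$\mathcal J=\{J\subseteq\{1,\dots,r\}\mid \beta(1_J)<0\},\qquad X=\bigcup_{J\in\mathcal J}\{x\mid \ell_j(x)\le0\ \text{ for all } j\notin J\}.$$

Then there is a matrix M of order n = d+m+2r+5, whose entries are affine functions of the coefficients of the $\ell_j$ and of β, such that

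(i) $M\in L^\#$ and Pos[I,−M] = $R^n$;

(ii) $U(M)\cong\{\xi\in R^d\mid \xi^+\notin X\}\times R^{n-d}$.

*Proof:* The components of z are, in order,

$$s;\quad y_0,\dots,y_r;\quad h_1,\dots,h_m;\quad x_1,\dots,x_d;\quad p_1,\dots,p_r;\quad f,\ g,\ v.$$

We use the abbreviations

$$\sigma=y_1+\dots+y_r,\qquad \theta=2(y_0+\sigma)-s,\qquad H=p_1+\dots+p_r+g+v.$$

The rows of s and of the $y_j$ are

$$w_s=H-t,\qquad w_j=a_j+\theta-y_j\quad(j=0,\dots,r). \tag{2}$$

All other components are gates. The $h_i$ are the steps of β on the input $(y_1,\dots,y_r)$, each with its own offset. Let $\tilde\beta$ be the resulting output. The remaining gates are

$$\begin{aligned}
x_i&=(\xi_i-\sigma)^+, & p_j&=(\eta_j-\ell_j(x)-y_j)^+,\\
f&=(\varphi-\sigma)^+, & g&=(\gamma+\tilde\beta-f)^+,\\
v&=(\nu+2ry_0+2\sigma-(2r+1)\theta)^+.
\end{aligned} \tag{3}$$

This defines M. Up to sign, the components of q are t, the $a_j$, and the offsets.

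(i) Delete the row and column of s. What remains is block lower triangular. Its first diagonal block has positive entries, and its other diagonal blocks are [1]. For a nonzero nonnegative vector, any positive component in its first nonzero block satisfies the condition defining $L_*$. So this submatrix is in $L_*$. The row of s is nonnegative, and therefore $M\in L^\#$.

Taking s = 0, all $y_j=1$, and the gate components successively large gives z ≥ 0 with Mz > 0. Hence Pos[I,−M] = $R^n$.

(ii) We first describe U(M) exactly.

*Step 1: candidates for a solution.* The rows of the $y_j$ give $w_j+y_j=a_j+\theta$. This is the binary choice used by Chung [2], here with a variable right-hand side. Their complementarity conditions hold iff $\theta\ge\theta_*:=-\min_j a_j$ and, for some $S\subseteq\{0,\dots,r\}$,

$$y_j=a_j+\theta\ \ (j\in S),\qquad y_j=0\ \ (j\notin S).$$

The pair (S,θ) determines all the gates. It therefore determines a value $H_S(\theta)\ge0$ of H, continuous and piecewise affine in θ. It also determines

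$$s_S(\theta)=2\sum_{j\in S}(a_j+\theta)-\theta,$$

which increases to ∞ if S ≠ ∅. The pair gives a solution iff either s ≥ 0 and H = t, or s = 0 and H ≥ t. By the intermediate value theorem:

(∗) If a continuous path of candidates with s ≥ 0 starts at s = 0 and has H → ∞, then the problem is solvable.

Below, J denotes a nonempty subset of {1,…,r}, and $J^0=J\cup\{0\}$. As θ → ∞ with S = J, the gates $x_i$, f, v and $p_j$ (j ∈ J) are eventually zero, and $\tilde\beta=\theta\beta(1_J)+O(1)$. With $S=J^0$, the argument of v has slope 2|J|−1 > 0. Thus

$$H_{\{j\}}(\theta)\to\infty\quad(j\ge1),\qquad H_{J^0}(\theta)\to\infty .$$

*Step 2: every q ∈ U(M) satisfies*

$$a_0<a_j\quad\text{and}\quad a_0<2a_j\qquad(j=1,\dots,r). \tag{4}$$

Suppose that $a_j=\min_i a_i$ for some j ≥ 1. Then $s_{\{j\}}(\theta_*)=a_j$. If $a_j\le0$, apply (∗) to the part of the ray S = {j} where s ≥ 0. If $a_j>0$, start with S = ∅ and decrease θ from 0 to $\theta_*$. At that point the candidate coincides with the one for S = {j}. Continue along that ray and apply (∗).

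Hence $a_0<a_j$ for all j ≥ 1, and $\theta_*=-a_0$. Next, $s_{\{0,j\}}(\theta_*)=2a_j-a_0$. If this were nonpositive, (∗) would apply to S = {0,j}. This proves (4).

*Step 3: the remaining conditions.* Assume (4). The rays S = J and $S=J^0$ start at the same point, where

$$s=a_0+2\sum_{j\in J}(a_j-a_0)>0.$$

So s > 0 on both rays. For fixed θ, the only gate that depends on $y_0$ is v, so $H_{J^0}\ge H_J$. Since $H_{J^0}\to\infty$, these rays contain no solution iff

$$t<H_J(\theta)\quad\text{for all } J\ne\emptyset \text{ and all }\theta\ge-a_0. \tag{5}$$

There remain S = ∅ and S = {0}. Here $y_1=\dots=y_r=0$, so H = D+v with the constant

$$D=D_0+(\gamma+\tilde\beta(0)-\varphi^+)^+,\qquad D_0=\sum_{j=1}^r(\eta_j-\ell_j(\xi^+))^+ .$$

These candidates with s ≥ 0 form one path starting at s = 0. If $a_0\ge0$, it consists of S = ∅ with $-a_0\le\theta\le0$, followed by S = {0} with $\theta\ge-a_0$. If $a_0<0$, it consists of S = {0} with $\theta\ge-2a_0$. In both cases v is largest at the smallest θ. The path contains no solution iff t exceeds the maximum of H on it, that is, iff

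$$t>D+\big(\nu+2ra_0+\min(a_0,2a_0)\big)^+. \tag{6}$$

Thus U(M) is the set defined by (4), (5) and (6).

*Step 4: elimination.* Neither D nor the functions $H_J$ depend on $a_0$. So (4)–(6) remain true when $a_0$ decreases, and $a_0$ can be eliminated. Each $H_J$ is nonnegative and eventually affine, so it is eventually constant or tends to ∞. The projection is therefore given by

$$D<t<\min_{J\neq\emptyset}\Lambda_J,\qquad \Lambda_J=\lim_{\theta\to\infty}H_J(\theta)=\sum_{j\notin J}\eta_j^++g_J .$$

Here $g_J=0$ if $\beta(1_J)<0$, and $g_J=\infty$ if $\beta(1_J)>0$. If $\beta(1_J)=0$, then $g_J=(\gamma+b_J)^+$, where $b_J$ is finite and independent of γ and φ.

Eliminate t. As φ increases, D decreases to $D_0$ and the $\Lambda_J$ do not change. So φ can be eliminated, leaving $D_0<\min_J\Lambda_J$. This condition is preserved when γ increases, and for large γ only the sets $J\in\mathcal J$ matter. So γ can be eliminated.

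In the coordinates $\zeta_j=\eta_j-\ell_j(\xi^+)$, what remains is

$$\sum_{j\notin J}(\zeta_j+\ell_j(\xi^+))^+-\sum_{j=1}^r\zeta_j^+>0\qquad(J\in\mathcal J). \tag{7}$$

As a function of one $\zeta_j$, each left side is nondecreasing on (−∞,0] and nonincreasing on [0,∞). Every nonempty fiber is thus an interval containing 0, and eliminating $\zeta_j$ amounts to setting it equal to 0.

After this has been done for all j, (7) says that each $J\in\mathcal J$ has some j ∉ J with $\ell_j(\xi^+)>0$. This means $\xi^+\notin X$. All other remaining coordinates are unrestricted, and (ii) follows. □

**Remark 3.2.** Let By ≤ 0 be a homogeneous system with integer coefficients in r variables, not satisfied by any $1_{\{j\}}$. The network

$$\beta(y)=(r+1)\sum_i (By)_i^+-\sum_j y_j \tag{8}$$

is negative at the nonzero 0–1 solutions and positive at all other nonzero 0–1 vectors. It therefore meets the hypothesis of Theorem 3.1, with $\mathcal J$ the family of supports of the nonzero 0–1 solutions.

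**Theorem 3.2.** Let $X\subseteq R^d$ be a finite union of closed convex polyhedra. There is an $M\in L^\#$ with Pos[I,−M] = $R^n$ and

$$U(M)\cong(R^d\setminus X)\times R^{n-d}.$$

The order n is linear in d, the number of polyhedra, and the total number of their inequalities.

*Proof:* Let the polyhedra be $\{u\mid A_cu\le b_c\}$. For $x=(x_0,\dots,x_{d+1})$ put $u=(x_i-x_0)_{i=1}^d$ and $\tau=x_{d+1}-x_0$. Let $X'\subseteq R^{d+2}$ be the union of the cones

$$\{A_cu\le\tau b_c\},\qquad\{\tau\le0\},\qquad\{x_i\le0\}\quad(i=0,\dots,d+1).$$

Its complement is {x > 0, τ > 0, u/τ ∉ X}. In the coordinates $(u/\tau,\tau,x_0)$, Lemma 2.1 shows that this set is homeomorphic to $(R^d\setminus X)\times R^2$. Also, $\xi^+\notin X'$ iff $\xi\notin X'$.

Introduce one index j for each inequality $\ell_j(x)\le0$ of each cone of X′, and let c(j) be that cone. Introduce also one index for each cone c, and one index ⋆. These additional indices carry the zero form. Consider the equations

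$$\sum_c y_c=y_\star,\qquad y_j+y_{c(j)}=y_\star .$$

A nonzero 0–1 solution has $y_\star=1$ and selects exactly one cone c. It has $y_j=0$ exactly for the inequalities of that cone. Now apply Remark 3.2 and Theorem 3.1. □

We next let the matrix vary. By quantifier elimination, the parameters at which an affine family of matrices is in Q form a semialgebraic set. There is no other restriction.

**Theorem 3.3.** For every semialgebraic set $\Sigma\subseteq R^k$ there is an affine map λ ↦ M(λ), with $M(\lambda)\in L^\#$ for all $\lambda\in R^k$, such that

$$\lambda\in\Sigma\iff M(\lambda)\in Q\iff M(\lambda)\in Q_0 .$$

*Proof:* Write $R^k\setminus\Sigma$ as a finite union of sets

$$\{\lambda\mid F_i(\lambda)=0,\ \ G(\lambda)>0\text{ for all }G\in\mathcal G_i\},$$

where $F_i$ is a polynomial and $\mathcal G_i$ is a finite set of polynomials.

For each monomial μ, up to the largest degree occurring, take two real variables $\underline u_\mu,\overline u_\mu$. Require $\underline u_1<1<\overline u_1$. For each μ ≠ 1, fix a factorization $\mu=\lambda_j\mu'$ and require

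$$\underline u_\mu<\lambda_j\underline u_{\mu'}<\overline u_\mu,\qquad \underline u_\mu<\lambda_j\overline u_{\mu'}<\overline u_\mu .$$

By induction, these inequalities force $\underline u_\mu<\mu(\lambda)<\overline u_\mu$, and they allow all the intervals to be arbitrarily short. For each $G=\sum c_\mu\mu$ in $\mathcal G_i$, add

$$\sum_{c_\mu>0}c_\mu\underline u_\mu+\sum_{c_\mu<0}c_\mu\overline u_\mu>0 .$$

The resulting strict inequalities have coefficients affine in λ. They define a set $O_i(\lambda)$ that is nonempty iff G(λ) > 0 for all $G\in\mathcal G_i$.

For each i, list the polyhedra obtained by negating one of these inequalities, each with weight 1. Add to the list the whole space, with weight $F_i^2$. Form all intersections of one member from each list, and give each intersection c the product $\pi_c(\lambda)$ of the weights. Let X(λ) be the union of those intersections with $\pi_c(\lambda)>0$. Its complement is the union of the $O_i(\lambda)$ with $F_i(\lambda)=0$. This is empty iff λ ∈ Σ.

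Apply the construction of Theorem 3.2 to all the intersections, giving the auxiliary cones weight 1. Replace its network β by

$$\max(\beta,\beta')=\beta+(\beta'-\beta)^+,\qquad \beta'(y)=-\sum_c\pi_c(\lambda)y_c .$$

Multiplication of a quantity h by $\lambda_j$ takes two steps, since $\lambda_jh=(\lambda_jh)^+-(-\lambda_jh)^+$. So the new network has coefficients affine in λ. It is positive at each $1_{\{j\}}$, and it retains exactly the cones of positive weight. Theorem 3.1 now gives the result. □

## 4. The Nondegenerate Matrices

A nondegenerate semimonotone matrix is a Q-matrix (see [3]). Vanishing principal minors were therefore unavoidable in Section 3. Outside $L_1$ they can be avoided. The construction below enlarges the phenomenon discovered by Kelly and Watson [11], in which a small change in a nondegenerate Q-matrix uncovers a region.

**Theorem 4.1.** Let k ≥ 0 be even. Let $\ell_1,\dots,\ell_m$ be linear forms in $(x,y,p)\in R^d\times R^k\times R$ that do not involve the last k/2 components of y. There is a matrix M of order n = d+k+m+4, computable in polynomial time for rational data, such that

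(i) M is nondegenerate and Pos[I,−M] = $R^n$;

(ii) M ∈ Q iff for every $x\in[0,1]^d$ there is an $e\in\{-1,1\}^k$ with $\ell_l(x,e,1)\le0$ for all l;

(iii) if k = 0, then U(M) is homotopy equivalent to $\{x\in[0,1]^d\mid \ell_l(x,1)>0\text{ for some }l\}$.

*Proof:* Let Λ be 1 plus the sum of the absolute values of all coefficients of the forms. Put δ = 1/(10Λ) and C = 5k+3. Take real unknowns

$$\omega=(a,b,c,\ y_0,\dots,y_k,\ x_1,\dots,x_d,\ g_1,\dots,g_m).$$

Write $p=a^++b^+$, $u=a^+-b^+$ and $y=(y_1,\dots,y_k)$. Consider the n equations

$$|a|+|b|-|c|=\rho,\qquad a^--b^--c/2=\kappa, \tag{9}$$

$$|y_j|-|c|-p=\mu_j\ \ (j\ge1),\qquad x_i-p=\xi_i,\qquad g_l-\ell_l(x^+,y,p)=\eta_l, \tag{10}$$

$$|y_0|-|c|+\delta\sum_l g_l^+=\mu_0, \tag{11}$$

$$Cu+y_0+\dots+y_k=t. \tag{12}$$

Their left side has the form $A\omega^-+B\omega^+$.

*Step 1: nondegeneracy.* We claim that every matrix whose ith column is the ith column of A or of B is nonsingular. For each i, set one of $\omega_i^+,\omega_i^-$ equal to zero and let the other be any real number. Read $|\omega_i|$ in (9)–(12) as their sum and $\omega_i$ as their difference. Let all right sides be zero, and put $\tau=c^++c^-=\pm c$. There are three choices to consider.

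- Suppose $a^-$ and $b^-$ are set to zero. Then (9) gives τ = p = 0. Equations (10) and (11) give $y=x=g=0$ and $y_0=0$. Then (12) gives u = 0, so $a^+=b^+=0$.
- Suppose $a^+$ and $b^+$ are set to zero. Then p = u = 0, and $y_j=\pm\tau$ for j ≥ 1. Also $y_0$ is within |τ|/10 of ±τ. Since k+1 is odd, (12) forces τ = 0.
- In the mixed cases, (9) gives $|\tau|/2\le|p|=|u|\le3|\tau|/2$. Hence $|y_j|\le5|\tau|/2$ for j ≥ 1, and $|y_0|\le5|\tau|/4$. Since C/2 > 5k/2+5/4, (12) forces τ = 0.

In the last two cases, τ = 0 and (9)–(11) make all unknowns vanish. This proves the claim.

Thus $M=-A^{-1}B$ is nondegenerate. With $(w,z)=(\omega^-,\omega^+)$, the system (9)–(12) with right side Aq is LCP(q,M). We may therefore identify U(M) with the set of right sides for which (9)–(12) is unsolvable.

*Step 2: candidates for a solution.* Put

$$\tau=|c|,\qquad P(c)=\rho+|c|-|\kappa+c/2|,\qquad \sigma=P(0)=\rho-|\kappa| .$$

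On each half-line c ≥ 0 and c ≤ 0, the function P increases with τ, with slopes 1/2 or 3/2. Checking the signs of a and b shows that (9) is solvable for a given c iff P(c) ≥ 0. The possible pairs (p,u) are then of two kinds.

- *First kind:* p = u = 0.
- *Second kind:* p = P(c). Here u = p if c < −2κ, u = −p if c > −2κ, and u is arbitrary in [−p,p] if c = −2κ.

Over an interval of admissible c, the triples (c,p,u) of either kind form a connected set.

Choose signs $e_0$ and $e=(e_1,\dots,e_k)$, and write $y_j=e_jr_j$. Equations (10) and (11) give

$$r_j=\mu_j+\tau+p\ \ (j\ge1),\qquad r_0=\mu_0+\tau-G_e(\tau,p),$$

where

$$G_e(\tau,p)=\delta\sum_l\Big(\eta_l+\ell_l\big((\xi+p\mathbf 1)^+,\ (e_jr_j)_{j\ge1},\ p\big)\Big)^+ .$$

A candidate is a solution iff all $r_j\ge0$ and $F:=Cu+\sum_{j=0}^ke_jr_j$ equals t.

By the choice of δ, the function $G_e$ changes by at most (|Δτ|+|Δp|)/10. Hence all $r_j$ increase with τ along both kinds.

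Along the first kind, $r_0$ has slope in [9/10, 11/10] and the other $r_j$ have slope 1. So F tends to +∞ or −∞ according to the sign of the odd number $e_0+\dots+e_k$.

Along the second kind, $r_0$ has slope in [3/4, 5/4] and the other $r_j$ have slope at most 5/2. The term Cu dominates, so F → ∓∞ as c → ±∞.

*Step 3: necessary conditions for unsolvability.* Suppose the system is unsolvable, and let $e_1+\dots+e_k=0$. We show that

$$\sigma>0,\qquad G_e(0,0)<\mu_0<G_e(0,\sigma). \tag{13}$$

Let $c_0$ be the least c ≥ 0 with P(c) ≥ 0. We claim that all $r_j$ are positive at the point of the first kind with $c=c_0$.

If not, let $c_1\ge c_0$ be the least value at which they are all nonnegative. Some $r_j$ vanishes there. If j ≥ 1, choose $e_0=e_j$. If j = 0, choose $e_0=1$. Reversing $e_j$ then reverses the sign of $e_0+\dots+e_k$, but does not change the candidate at $c_1$. The two sign vectors give two rays $c\ge c_1$ with a common initial point, on which all the $r_i$ are nonnegative. F takes every real value on their union. This contradiction proves the claim.

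If σ ≤ 0, then $P(c_0)=0$, so the two kinds meet at $c_0$. Take $e_0=1$ and follow both kinds over $c\ge c_0$. All $r_j$ stay positive, and F runs from +∞ to −∞. This is again a contradiction.

Hence σ > 0 and $c_0=0$. The claim now gives $\mu_j>0$ for j ≥ 1, and $\mu_0>G_e(0,0)$. Finally, if $\mu_0\ge G_e(0,\sigma)$, then all $r_j$ are nonnegative on the entire curve of the second kind. F takes every value on that curve, which is impossible. This proves (13).

In particular, every right side with ρ ≤ |κ| is solvable. These right sides have convex hull $R^n$, which completes (i).

*Step 4: proof of (ii).* Given an unsolvable right side, put

$$\bar x=\big((\xi+\sigma\mathbf 1)^+-\xi^+\big)/\sigma\ \in[0,1]^d .$$

Between (τ,p) = (0,0) and (0,σ), the argument of $\ell_l$ changes by $\sigma(\bar x,e,1)$. By (13), some $\ell_l(\bar x,e,1)$ is positive whenever $e_1+\dots+e_k=0$. Any choice of the first k/2 signs extends to such an e. So the condition in (ii) fails at $\bar x$.

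Conversely, suppose that the condition fails at some $\bar x\in[0,1]^d$. Take

$$\rho=1,\quad\kappa=t=0,\quad\eta=0,\quad\xi=\bar x-\mathbf 1,\quad\mu_0=\dots=\mu_k=\varepsilon,$$

where 0 < ε < 1 is small. We check that no candidate is a solution.

- For the first kind, $r_1=\dots=r_k=\varepsilon+\tau$, and $r_0/(\varepsilon+\tau)$ lies in [9/10, 1]. Since k+1 is odd, F ≠ 0.
- For the second kind with c ≠ 0, we have |u| = p = 1+τ/2, $r_0\le2p$, and $r_j\le3p$ for j ≥ 1. If all $r_j\ge0$, then F ≠ 0 because C > 3k+2.
- For the second kind with c = 0, the number $r_0$ tends to $-\delta\sum_l\ell_l(\bar x,e,1)^+<0$ as ε → 0. So $r_0<0$ for every e when ε is small.

Hence M ∉ Q.

*Step 5: proof of (iii).* Let k = 0. Then C = 3, and G depends only on p. Assume the necessary conditions (13). There is no solution of the first kind iff $|t|<\mu_0-G(0)$. Assume this too.

Then |t| < G(σ)−G(0) ≤ σ/10. Along the second kind we have $r_0<5\tau/4$, so

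$$|t|+r_0<3(\sigma+\tau/2)\le3P(c).$$

A solution of the second kind requires $r_0=|t-3u|$. This is impossible when |u| = P(c). At c = −2κ it is possible iff $r_0\ge0$. There τ = 2|κ| and P = σ+3|κ|. Using σ as a coordinate in place of ρ, we find that U(M) is given by

$$\sigma>0,\qquad |t|+G(0)<\mu_0<G(\sigma+3|\kappa|)-2|\kappa| . \tag{14}$$

The last expression decreases with |κ|, so (14) includes (13).

Eliminate t, κ and $\mu_0$ in turn. This leaves σ > 0 and G(σ) > G(0). With $\zeta_l=\eta_l+\ell_l(\xi^+,0)$, the second condition reads

$$\sum_l\big[(\zeta_l+\sigma\ell_l(\bar x,1))^+-\zeta_l^+\big]>0 .$$

Eliminating the $\zeta_l$ as in (7) leaves the condition that some $\ell_l(\bar x,1)$ be positive.

Finally, $\bar x$ is the point of $[0,1]^d$ nearest to $\mathbf 1+\xi/\sigma$. Moving $\mathbf 1+\xi/\sigma$ straight to $\bar x$ does not change this nearest point. This deformation retraction proves (iii). □

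**Example 4.1.** For d = k = m = 0 the construction gives

$$4M=\begin{bmatrix}1&-5&2&2\\7&-11&-2&6\\12&-12&-4&8\\12&-12&0&4\end{bmatrix}.$$

Here G = 0, so (14) is inconsistent and M ∈ Q. In general, the function G opens a gap in (14), and the forms $\ell_l$ determine its shape.

## 5. The Q- and $Q_0$-Matrices

The set U(M) is semialgebraic, so it always has the homotopy type of a finite simplicial complex, possibly empty. For the converse we use the nerve theorem in the following form (Hatcher [9, Corollary 4G.3]): a metric space with a finite open cover whose nonempty intersections are all contractible is homotopy equivalent to the nerve of the cover.

**Theorem 5.1.** Given a finite simplicial complex Δ, one can compute a rational $L^\#$-matrix, and also a rational nondegenerate matrix, for which U(M) is homotopy equivalent to Δ.

*Proof:* After barycentric subdivision, a set of vertices spans a simplex iff its members are pairwise adjacent. List the nonadjacent pairs as $(v_i,v_i')$, i = 1,…,d. If there are none, use one dummy coordinate. For each vertex v put

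$$C_v=\Big\{x\in[0,1]^d\ \Big|\ \sum_{i:\,v_i=v}x_i+\sum_{i:\,v_i'=v}(1-x_i)<\tfrac12\Big\}.$$

These sets are convex and open in the cube. The sets of two nonadjacent vertices are disjoint. The sets of pairwise adjacent vertices share a vertex of the cube. Hence the nerve is Δ, and $\bigcup_vC_v$ is homotopy equivalent to Δ. Theorem 4.1(iii) gives the nondegenerate matrix.

The sets $C_v\cap(0,1)^d$ have the same nerve. The complement of their union in $R^d$ is a finite union of closed polyhedra. Theorem 3.2 gives the $L^\#$-matrix. □

It is undecidable whether a finite simplicial complex is simply connected (Rabin [16]), and whether it is contractible (Novikov; see the appendix of Tancer [18]). We thus obtain

**Corollary 5.1.** No algorithm decides, for a rational $L^\#$-matrix M, whether U(M) is simply connected, or whether it is contractible. The same holds for rational nondegenerate matrices.

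We turn to recognition. The following problem is $\Pi_2^p$-complete (Stockmeyer [17]; Wrathall [20]): decide the truth of

$$\forall u_1\dots u_d\ \ \exists u_{d+1}\dots u_N\ \ \psi(u_1,\dots,u_N), \tag{15}$$

where the $u_i$ are Boolean and ψ is a conjunction of clauses of three literals.

**Theorem 5.2.** Deciding whether a rational matrix is in Q is $\Pi_2^p$-complete, and so is deciding whether it is in $Q_0$. Both problems remain $\Pi_2^p$-hard when restricted to

(i) $L^\#$-matrices;

(ii) nondegenerate matrices.

*Proof:* We first prove membership in $\Pi_2^p$. Consider the arrangement of all hyperplanes spanned by columns of [I,−M]. Each open cell lies inside K(M) or is disjoint from it, and likewise for Pos[I,−M].

The set U(M) is open, and Pos[I,−M] is the closure of its interior. So if M ∉ Q, then U(M) contains a cell, and if $M\notin Q_0$, then U(M) ∩ Pos[I,−M] contains a cell. The arrangement includes the coordinate hyperplanes, so the closure of each cell is pointed. Its extreme rays have generators of polynomial bit size, by Cramer's rule, and the sum of n independent generators lies in the cell.

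Thus nonmembership is witnessed by a rational q of polynomial size that lies outside every complementary cone and, in the case of $Q_0$, inside Pos[I,−M]. Membership in a single cone is decided by linear programming. Both problems are therefore in $\Pi_2^p$.

The matrices constructed below have Pos[I,−M] = $R^n$, so it suffices to prove hardness for Q.

(i) Given (15), take one index for each literal and one index ⋆. Apply Remark 3.2 to the system

$$y_{u_i}+y_{\neg u_i}=y_\star\ \ (i=1,\dots,N),\qquad \sum_{j\in\Gamma}y_j\ge y_\star\ \text{ for each clause }\Gamma .$$

Its nonzero 0–1 solutions encode the satisfying assignments of ψ.

On $R^{d+1}$, put $\ell_{u_i}(x)=x_i-x_0$ and $\ell_{\neg u_i}(x)=x_0-x_i$ for i ≤ d. Let all other forms be zero. For i ≤ d, the cone of a satisfying assignment requires $x_i\ge x_0$ if $u_i$ is true, and $x_i\le x_0$ if it is false. These cones cover the nonnegative orthant iff (15) is true. By Theorem 3.1, this holds iff M ∈ Q. The matrix is computed in polynomial time.

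(ii) Take k = 2N, and let $e_i=\pm1$ represent the truth value of $u_i$ for i ≤ N. Let the inequalities $\ell_l(x,e,1)\le0$ be

$$(e_i+1)/4\le x_i\le(e_i+3)/4\qquad(i=1,\dots,d),$$

together with, for each clause, the requirement that the ±1 values of its three literals sum to at least −1.

The displayed inequalities allow $e_i=1$ exactly when $x_i\in[1/2,1]$, and $e_i=-1$ exactly when $x_i\in[0,1/2]$. Hence the condition of Theorem 4.1(ii) is equivalent to (15). □

**Remark 5.1.** Many matrix classes in this theory are characterized by a polynomial-time test that must hold for every index set, or for every object of polynomial size. Such a characterization places the class in co-NP. By Theorem 5.2, neither Q nor $Q_0$ has one unless NP = co-NP, even among semimonotone matrices or among nondegenerate matrices. Our results make no corresponding claim for symmetric or copositive matrices.
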